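# A Short Proof of the Chang–Bloch Bounds for Evasive Active Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

***Abstract*—A decision maker runs a sequential test with adaptive sensing actions, and each action also gives a measurement to an eavesdropper. For finite alphabets and a legitimate sensor whose pairwise divergences are positive and finite, Chang and Bloch bounded the smallest achievable ratio between the error exponents of the two parties. We give short proofs of both of their bounds. The lower bound follows from a pathwise inequality and optional stopping, in a form valid for every policy and every positive stopping threshold. The upper bound follows from the strong law of large numbers and Fatou's lemma. It concerns control rules with a unique steady state and needs a regularity condition that the original statement leaves implicit: it suffices that the eavesdropper's kernels have a common support for each action and that her ties are broken uniformly at random.**

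***Index Terms*—Active hypothesis testing, eavesdropper, error exponent, optional stopping.**

## Introduction

A system that probes its environment cannot always keep the responses to itself. When a third party receives its own noisy version of each measurement, both the choice of the probes and their number determine how much that party learns. Chang and Bloch [1] formalized this situation as *evasive active hypothesis testing*. Their main result is a pair of bounds [1, Thms. 1 and 2] on the smallest achievable ratio of the eavesdropper's error exponent to that of the decision maker. Our objective is to prove these bounds more simply.

Two bodies of work surround this result. The first treats active testing without an adversary. It begins with Chernoff [2], who proposed acting as if the current maximum-likelihood (ML) estimate were correct, and includes the analysis of multiple hypotheses [3] and of controlled Markovian observations [4]. The second builds on [1], and includes covert sequential testing [5], numerically optimized evasive policies [6], and secure integrated sensing and communication [7]. The last of these lower bounds an eavesdropper's error in a related memoryless model and, like [1], uses a concentration estimate for the stopping time. We know of no proof of the two bounds other than that of Chang and Bloch.

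Most of the work in [1] goes into the distribution of the stopping time. For the lower bound, the error event is split according to the stopping time and the joint type. Early stopping is estimated for each type, the size of the deviation is optimized, and late stopping is treated separately. For the upper bound, the argument conditions on the time at which the ML estimate settles and proves a second concentration lemma.

The present proofs differ in that they estimate no tail probability of the stopping time. The expression in [1, Thm. 1] turns out to be the nonnegative root $x$ of
$$x\tilde D+\tfrac12x^2\tilde d^{\,2}=\tilde C.$$
The quadratic term is exactly the compensator in Hoeffding's exponential supermartingale. As a result, the eavesdropper's conditional error probability is dominated on every path by a fixed sum of such supermartingales, and one expectation finishes the proof. For the upper bound, we use the policy of [1] and let the threshold grow along a single sample path.

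The tools are classical. Stopping an exponential martingale to study the duration of a test is due to Wald [8], and the supermartingale used here comes from Hoeffding [9] and Azuma [10]; see [11] for a modern account. Identifying limits of state–action frequencies by balance equations is standard for Markov decision processes [12]. Our only lemma is a version of the fixed-length Chernoff bound [13], [14], which we prove for completeness.

Section I fixes notation and recalls two standard facts. Section II states the model and the bounds and gives an example. Section III contains the proofs, and Section IV concludes.

## I. Notation

All alphabets are finite, logarithms are natural, and $0\cdot\infty=0$. We write $x^n=(x_1,\dots,x_n)$, $\hat p_{x^n}$ for the type of $x^n$, $\mathcal P(\mathcal X)$ for the set of distributions on $\mathcal X$, and $D(\cdot\|\cdot)$ for relative entropy. The marginals of $\nu\in\mathcal P(\mathcal U\times\mathcal Y)$ are $\nu_U$ and $\nu_Y$. For families $\{q_i^u\}_{u\in\mathcal U}$ and $\{q_j^u\}_{u\in\mathcal U}$ in $\mathcal P(\mathcal Z)$ and for $\alpha\in\mathcal P(\mathcal U)$, let
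$$\psi_{ij}^u(s)\triangleq-\log\sum_z q_i^u(z)^{1-s}q_j^u(z)^s,\qquad C(q_i\|q_j;\alpha)\triangleq\sup_{0<s<1}\sum_u\alpha(u)\psi_{ij}^u(s).$$
The Chernoff information is $C(q_i^u\|q_j^u)\triangleq\sup_{0<s<1}\psi_{ij}^u(s)$.

We use two standard facts.

**(F1)** Let $X(n)$ be a martingale with $X(0)=0$ and increments bounded in absolute value by $d$. Then $X(n)/n\to0$ almost surely (a.s.). Moreover, for every real $t$ and every a.s. finite stopping time $T$,
$$\mathbb E\big[e^{tX(T)-Tt^2d^2/2}\big]\le1.$$
The first claim is the strong law for martingales. For the second, convexity gives $\mathbb E[e^{t\xi}]\le\cosh(td)\le e^{t^2d^2/2}$ for any centered $\xi$ with $|\xi|\le d$. Hence $e^{tX(n)-nt^2d^2/2}$ is a nonnegative supermartingale, and optional stopping applies.

**(F2)** If $r$ is the type of a sequence in $\mathcal Z^m$, then $m$ independent draws from $q$ have type $r$ with probability at least $(m+1)^{-|\mathcal Z|}e^{-mD(r\|q)}$ [15, Lemma 2.6].

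## II. Model and Results

We work in the model of [1]. The unknown parameter $\theta$ lies in $\Theta=\{0,\dots,M-1\}$, $M\ge2$, and has prior $\{\pi_i\}$. At time $k$, Alice chooses an action $u_k\in\mathcal U$ according to a policy $\phi=\{\phi_k\}$. The legitimate sensor Bob then observes $y_k\in\mathcal Y$, and the eavesdropper Eve observes $z_k\in\mathcal Z$. With $y_0$ fixed, the law $\mathbb P_i$ under $\theta=i$ is
$$\mathbb P_i(u^n,y^n,z^n)=\prod_{k=1}^n\phi_k(u_k|u^{k-1},y^{k-1})\,p_i^{u_k}(y_k|y_{k-1})\,q_i^{u_k}(z_k).\tag{1}$$
We define the process for all $n$, even after the test stops. Martingales refer to the filtration generated by $(u^n,y^n)$. As in [1], we assume throughout that
$$0<D\big(p_i^u(\cdot|y)\|p_j^u(\cdot|y)\big)<\infty\qquad\text{for all }i\ne j,\ u,\ y.\tag{2}$$

Given a risk level $\bar R$, set $b\triangleq\log(1/\bar R)+K$ with $K\triangleq\log\big((M-1)\max_i\pi_i\big)$. We take $\bar R<1$ small enough that $b>0$. The test stops at
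$$\tau\triangleq\inf\Big\{n:\ \max_{l}\min_{j\ne l}\sum_{k=1}^n\log\frac{p_l^{u_k}(y_k|y_{k-1})}{p_j^{u_k}(y_k|y_{k-1})}\ge b\Big\},\tag{3}$$
and Bob's decision $\delta$ is the maximizing $l$. We show in Section III that $\tau$ is a.s. finite.

Every policy meets the risk constraints $\sum_{j\ne l}\pi_j\mathbb P_j\{\delta=l\}<\bar R$. Indeed, summing over the histories that stop with decision $l$ gives $\mathbb P_j\{\delta=l\}\le e^{-b}\mathbb P_l\{\delta=l\}$ for $j\neq l$. In particular, some history of positive $\mathbb P_j$-probability ends in another decision. By (2) it also has positive $\mathbb P_l$-probability, so $\mathbb P_j\{\delta=l\}<e^{-b}$, which suffices.

Eve knows the actions and outputs $\delta_{\rm ML}(z^\tau)\in\arg\max_l\prod_{k\le\tau}q_l^{u_k}(z_k)$. The exponent ratio of a policy and its optimal value are
$$\gamma_i(\phi,\bar R)\triangleq\frac{-\log\mathbb P_i\{\delta_{\rm ML}(z^\tau)\ne i\}}{|\log\bar R|},\qquad\gamma_i(\bar R)\triangleq\inf_\phi\gamma_i(\phi,\bar R).$$
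The asymptotic ratio of [1] is $\gamma_i=\lim_{\bar R\to0}\gamma_i(\bar R)$. We bound the lower and upper limits, so we need not assume that this limit exists.

### A. Bounds on the Asymptotic Error Exponent Ratio

Fix the true hypothesis $i$. For $\nu\in\mathcal P(\mathcal U\times\mathcal Y)$, define
$$D_j(\nu)\triangleq\sum_{u,y}\nu(u,y)D\big(p_i^u(\cdot|y)\|p_j^u(\cdot|y)\big),$$
$$\tilde D(\nu)\triangleq\min_{j\ne i}D_j(\nu),\qquad\tilde C(\nu)\triangleq\min_{j\ne i}C(q_i\|q_j;\nu_U).$$
Since $\tilde C$ depends only on $\nu_U$, we also apply it to distributions on $\mathcal U$. Finally, let
$$\tilde d\triangleq\max_{j\ne i}\ \max_{u,y,\tilde y:\ p_i^u(y|\tilde y)>0}\left|\log\frac{p_i^u(y|\tilde y)}{p_j^u(y|\tilde y)}-D\big(p_i^u(\cdot|\tilde y)\|p_j^u(\cdot|\tilde y)\big)\right|.$$
By (2), we have $0<\tilde d<\infty$ and $\min_\nu\tilde D(\nu)>0$.

*Theorem 1:* Assume (2), and let
$$\lambda\triangleq\inf_{\nu\in\mathcal P(\mathcal U\times\mathcal Y)}\frac{\sqrt{\tilde D(\nu)^2+2\tilde C(\nu)\tilde d^{\,2}}-\tilde D(\nu)}{\tilde d^{\,2}}.\tag{4}$$
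For every policy, every $b>0$, and every tie-breaking rule of Eve,
$$\mathbb P_i\{\delta_{\rm ML}(z^\tau)\ne i\}\le2(M-1)^2e^{-\lambda b}.\tag{5}$$
Consequently, $\liminf_{\bar R\to0}\gamma_i(\bar R)\ge\lambda$.

The number $\lambda$ is exactly the bound of [1, Thm. 1]. With $\Delta\triangleq(\tilde D^2+2\tilde C\tilde d^{\,2})^{1/2}$, the expression minimized in [1, eq. (6)] is
$$\frac{\tilde C}{\tilde D}\cdot\frac{\tilde D}{\Delta}+\frac{\tilde D}{2\tilde d^{\,2}}\left(\frac{2(\tilde D^2+\tilde C\tilde d^{\,2})}{\tilde D\Delta}-2\right)=\frac{\tilde D^2+2\tilde C\tilde d^{\,2}}{\tilde d^{\,2}\Delta}-\frac{\tilde D}{\tilde d^{\,2}}=\frac{\Delta-\tilde D}{\tilde d^{\,2}}.$$

The upper bound of [1] is expressed through the steady state of the chain with transition probabilities $\sum_uw(u|\tilde y)p_i^u(y|\tilde y)$, where $w$ is a conditional distribution on actions. Let $\mathcal W_i$ be the set of $w$ for which this steady state is well defined, meaning that the chain has a unique stationary distribution $\mu_i^w$. If Bob's kernels are memoryless, or are positive as in [4], every $w$ belongs to $\mathcal W_i$. Put $\nu_i^w(u,y)\triangleq\mu_i^w(y)w(u|y)$. We also use the following regularity condition, discussed in Remark 1.

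**(R)** For each $u$, the distributions $q_l^u$, $l\in\Theta$, have the same support, and Eve breaks ties uniformly at random.

*Theorem 2:* Assume (2) and (R). Given conditional distributions $\{w_l\}_{l\in\Theta}$, let $\phi$ draw $u_k$ from $w_{\hat\imath_{k-1}}(\cdot|y_{k-1})$, where $\hat\imath_n$ is Bob's ML estimate at time $n$, with ties going to the smallest index. If $w_i\in\mathcal W_i$, then
$$\limsup_{\bar R\to0}\gamma_i(\phi,\bar R)\le\frac{\tilde C(\nu_i^{w_i})}{\tilde D(\nu_i^{w_i})}.\tag{6}$$
Consequently,
$$\limsup_{\bar R\to0}\gamma_i(\bar R)\le\inf_{w\in\mathcal W_i}\frac{\min_{j\ne i}\sum_{u,y}\mu_i^w(y)w(u|y)\,C(q_i^u\|q_j^u)}{\min_{j\ne i}\sum_{u,y}\mu_i^w(y)w(u|y)\,D\big(p_i^u(\cdot|y)\|p_j^u(\cdot|y)\big)}.\tag{7}$$

Inequality (7) is the bound of [1, Thm. 2]. The policy depends on neither $\theta$ nor $\bar R$. When each $w_l$ is a minimizer for hypothesis $l$, as in [1], this one policy achieves (7) under all hypotheses. The numerator in (6) is never larger than the corresponding numerator in (7); a conditional Chernoff information of this kind also appears in [7, Lemma 4].

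*Remark 1:* Condition (R) is not listed in [1], but (7) is false without some such condition. Take one action, $M=2$, and $i=0$. If $q_0=(1,0)$ and $q_1=(\frac12,\frac12)$, or if $q_0=q_1$ and ties always go to $0$, then Eve never errs although the right-hand side of (7) is finite.

The proof in [1, App. C] relies instead on the following property: for each $u$ and $j\ne i$, $m$ draws from $q_i^u$ strictly favor $q_j^u$ with probability $e^{-mC(q_i^u\|q_j^u)+o(m)}$. One may assume this property, with finite exponents, in place of (R). Multiplying these probabilities over the actions gives (12) below with $\tilde C(\alpha)$ replaced by $\min_{j\neq i}\sum_u\alpha(u)C(q_i^u\|q_j^u)$. Section III-B, with the same replacement, then proves (7).

### B. Numerical Example

Let $M=2$ with a uniform prior, and let Bob and Eve observe $\theta$ through binary symmetric channels. Their respective crossover probabilities are $(0.1,0.2)$ under action 1 and $(0.2,0.4)$ under action 2. Then $\tilde d=1.8\log9$, and $(\tilde D,\tilde C)$ is approximately $(1.758,0.2231)$ for action 1 and $(0.832,0.0204)$ for action 2.

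By symmetry, $\tilde C$ and $\tilde D$ are linear in $\nu$, so it suffices to compare the two pure actions in (4) and (6). Action 2 is the minimizer in both, and the asymptotic ratio lies between $0.0205$ and $0.0246$. In addition, (5) bounds Eve's error by $2(2\bar R)^{0.0205}$ for every policy and every $\bar R<1/2$.

## III. Proofs of Main Results

Fix $i$ and any policy. Let $\nu_n$ be the type of the pairs $(u_k,y_{k-1})$, $1\le k\le n$. For $j\ne i$, define $S_j$ and $X_j$ by
$$S_j(n)\triangleq\sum_{k=1}^n\log\frac{p_i^{u_k}(y_k|y_{k-1})}{p_j^{u_k}(y_k|y_{k-1})}=nD_j(\nu_n)+X_j(n).\tag{8}$$
Given the past and $u_k$, the $k$th summand has $\mathbb P_i$-mean $D\big(p_i^{u_k}(\cdot|y_{k-1})\|p_j^{u_k}(\cdot|y_{k-1})\big)$. Thus $X_j$ is a martingale with increments bounded by $\tilde d$, and (F1) gives
$$\min_{j\ne i}S_j(n)=n\big(\tilde D(\nu_n)+o(1)\big)\longrightarrow\infty\qquad\mathbb P_i\text{-a.s.}\tag{9}$$
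In particular, almost surely $\tau<\infty$ and $\hat\imath_n=i$ for all large $n$.

For a deterministic sequence $u^n$, let $\mathcal E(u^n)$ be Eve's error probability when she observes independent $z_k\sim q_i^{u_k}$, $k\le n$. By (1), this is the conditional law of her observations given all the actions and all of Bob's observations. Since these determine $\tau$,
$$\mathbb P_i\{\delta_{\rm ML}(z^\tau)\ne i\}=\mathbb E_i[\mathcal E(u^\tau)].\tag{10}$$
The following fixed-length estimate involves neither feedback nor stopping. It is proved in Appendix A.

*Lemma 1:* For every $u^n$,
$$\mathcal E(u^n)\le(M-1)e^{-n\tilde C(\hat p_{u^n})}.\tag{11}$$
If (R) holds, then also, uniformly in $u^n$,
$$\mathcal E(u^n)\ge e^{-n\tilde C(\hat p_{u^n})-o(n)}.\tag{12}$$

### A. Proof of Theorem 1 (Lower Bound)

If $\lambda=\infty$, then $\tilde C\equiv\infty$ and Eve never errs, by (10) and (11). Assume therefore that $\lambda<\infty$. The fraction in (4) is the nonnegative root of $x\tilde D(\nu)+x^2\tilde d^{\,2}/2=\tilde C(\nu)$, whose left-hand side increases for $x\ge0$. Hence
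$$\tilde C(\nu)\ge\lambda\tilde D(\nu)+\tfrac12\lambda^2\tilde d^{\,2}\qquad\text{for every }\nu.\tag{13}$$

At the stopping time, we have
$$\tau\tilde D(\nu_\tau)\ge b-\max_{j\ne i}|X_j(\tau)|.\tag{14}$$
Indeed, if Bob decides $i$, then $S_j(\tau)\ge b$ for every $j\ne i$, and (14) follows from (8) for the $j$ attaining $\tilde D(\nu_\tau)$. If Bob decides $j\ne i$, then $X_j(\tau)\le S_j(\tau)\le-b$, so the right-hand side of (14) is nonpositive.

Applying (11), (13), and (14) in turn gives, on every path that stops,
$$\begin{aligned}\mathcal E(u^\tau)&\le(M-1)\,e^{-\lambda\tau\tilde D(\nu_\tau)-\tau\lambda^2\tilde d^{\,2}/2}\\&\le(M-1)\,e^{-\lambda b}\sum_{j\ne i}\ \sum_{t\in(\lambda,-\lambda)}e^{tX_j(\tau)-\tau t^2\tilde d^{\,2}/2},\end{aligned}$$
where the inner sum has the two terms $t=\lambda$ and $t=-\lambda$. By (F1), each of the $2(M-1)$ summands has expectation at most one. Together with (10), this proves (5). The asymptotic claim follows because (5) is uniform in the policy and $b/|\log\bar R|\to1$. ∎

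### B. Proof of Theorem 2 (Upper Bound)

Write $\nu\triangleq\nu_i^{w_i}$. We first check that $\nu_n\to\nu$ a.s. For each $(u,y)$, the sequences
$$1\{y_{k-1}=y\}\big(1\{u_k=u\}-w_{\hat\imath_{k-1}}(u|y)\big)\qquad\text{and}\qquad1\{y_k=y\}-p_i^{u_k}(y|y_{k-1})$$
are bounded martingale differences, so their averages tend to zero a.s. by (F1). Since $\hat\imath_k=i$ eventually, almost surely every limit point $\nu'$ of $(\nu_n)$ satisfies
$$\nu'(u,y)=\nu'_Y(y)w_i(u|y),\qquad\nu'_Y(y)=\sum_{u,\tilde y}\nu'(u,\tilde y)p_i^u(y|\tilde y).$$
Thus $\nu'_Y$ is stationary for the chain driven by $w_i$. Uniqueness gives $\nu'=\nu$, and compactness gives $\nu_n\to\nu$.

The policy does not depend on $b$, so we may fix a path on which (9) holds and $\nu_n\to\nu$, and let $b\to\infty$. Then $\tau\to\infty$, because Bob's log-likelihood ratios have bounded increments. The test has not stopped at time $\tau-1$, so
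$$b>\min_{j\ne i}S_j(\tau-1)=\tau\big(\tilde D(\nu)+o(1)\big).$$
Under (R), the functions $\psi_{ij}^u$ are bounded on $[0,1]$, so $\tilde C$ is continuous. By (12),
$$-\log\mathcal E(u^\tau)\le\tau\big(\tilde C(\nu)+o(1)\big)\le b\left(\frac{\tilde C(\nu)}{\tilde D(\nu)}+o(1)\right).$$
For any $\rho>\tilde C(\nu)/\tilde D(\nu)$, it follows that $e^{\rho b}\mathcal E(u^\tau)\to\infty$ a.s. Fatou's lemma and (10) yield
$$e^{\rho b}\,\mathbb P_i\{\delta_{\rm ML}(z^\tau)\ne i\}\to\infty,$$
which proves (6). Finally, $C(q_i\|q_j;\alpha)\le\sum_u\alpha(u)C(q_i^u\|q_j^u)$ for every $\alpha$, so taking the infimum over $w_i$ gives (7). ∎

## IV. Conclusion

Once we condition on the trajectory of the legitimate test, Eve faces a fixed-length problem. Both bounds of Chang and Bloch then concern the expectation of $e^{-\tau\tilde C(\nu_\tau)}$. Optional stopping bounds this expectation from above, and almost sure convergence bounds it from below. This view also explains the form of their lower bound: the term $\lambda^2\tilde d^{\,2}/2$ in (13) accounts for the fluctuations of Bob's log-likelihood ratios, which can end the test early. The two bounds still differ in general, and we have not determined the exact ratio.

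## Appendix A
## Proof of Lemma 1

*Proof:* Eve can err only if $\Lambda_j\triangleq\prod_{k\le n}q_j^{u_k}(z_k)/q_i^{u_k}(z_k)\ge1$ for some $j\ne i$. For $0<s<1$, Markov's inequality bounds the probability of this event by $\mathbb E_i[\Lambda_j^s]=\exp\big(-\sum_k\psi_{ij}^{u_k}(s)\big)$. Optimizing over $s$ and summing over $j$ proves (11).

Now assume (R), and let $j$ attain $\tilde C(\hat p_{u^n})$. Let $n_u$ be the number of occurrences of $u$ in $u^n$. We consider only actions with $n_u\ge1$ and letters in the support of $q_i^u$. Put
$$\ell^u(z)\triangleq\log\frac{q_j^u(z)}{q_i^u(z)},\qquad r^u(z)\triangleq q_i^u(z)\,e^{s\ell^u(z)+\psi_{ij}^u(s)}.$$
Each $r^u$ is a distribution, and $(\psi_{ij}^u)'(s)=-\mathbb E_{r^u}[\ell^u]$. The function $\sum_un_u\psi_{ij}^u$ vanishes at $0$ and $1$. By Rolle's theorem, we can choose $s\in(0,1)$ such that $\sum_un_u\mathbb E_{r^u}[\ell^u]=0$. For this $s$,
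$$\sum_un_uD(r^u\|q_i^u)=\sum_un_u\psi_{ij}^u(s)\le n\tilde C(\hat p_{u^n}).\tag{15}$$

Round $r^u$ to a type $\hat r^u$ of length $n_u$ as follows. Choose a letter maximizing $\ell^u$, give every other letter $z$ the count $\lfloor n_ur^u(z)\rfloor$, and give the remainder to the chosen letter. Then $\mathbb E_{\hat r^u}[\ell^u]\ge\mathbb E_{r^u}[\ell^u]$ and $\|\hat r^u-r^u\|_1\le2|\mathcal Z|/n_u$.

If Eve's observations under each action $u$ have type $\hat r^u$, then $\log\Lambda_j=\sum_un_u\mathbb E_{\hat r^u}[\ell^u]\ge0$, and she errs with probability at least $1/2$. Independence and (F2) therefore give
$$\mathcal E(u^n)\ge\tfrac12(n+1)^{-|\mathcal U||\mathcal Z|}\exp\Big(-\sum_un_uD(\hat r^u\|q_i^u)\Big).$$
The function $D(\cdot\|q_i^u)$ is bounded and uniformly continuous on the distributions supported by $q_i^u$. Hence, for every $\epsilon>0$, there is a constant $B_\epsilon$, independent of $n$ and $u^n$, such that
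$$n_uD(\hat r^u\|q_i^u)\le n_uD(r^u\|q_i^u)+\epsilon n_u+B_\epsilon.$$
Combining the last two displays with (15) proves (12). ∎

## References

[1] M.-C. Chang and M. R. Bloch, "Evasive active hypothesis testing," *IEEE J. Sel. Areas Inf. Theory*, vol. 2, no. 2, pp. 735–746, 2021.

[2] H. Chernoff, "Sequential design of experiments," *Ann. Math. Stat.*, vol. 30, no. 3, pp. 755–770, 1959.

[3] S. Nitinawarat, G. K. Atia, and V. V. Veeravalli, "Controlled sensing for multihypothesis testing," *IEEE Trans. Autom. Control*, vol. 58, no. 10, pp. 2451–2464, 2013.

[4] S. Nitinawarat and V. V. Veeravalli, "Controlled sensing for sequential multihypothesis testing with controlled Markovian observations and non-uniform control cost," *Seq. Anal.*, vol. 34, no. 1, pp. 1–24, 2015.

[5] M.-C. Chang and M. R. Bloch, "Covert online decision making: From sequential hypothesis testing to stochastic bandits," arXiv:2311.12176, 2023.

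[6] G. Stamatelis, A.-N. Kanatas, I. Asprogerakas, and G. C. Alexandropoulos, "Single- and multi-agent private active sensing: A deep neuroevolution approach," arXiv:2403.10112, 2024.

[7] S. Guo and M. R. Bloch, "Secure integrated sensing and communication against communication and sensing eavesdropping," arXiv:2601.23216, 2026.

[8] A. Wald, "On cumulative sums of random variables," *Ann. Math. Stat.*, vol. 15, no. 3, pp. 283–296, 1944.

[9] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Stat. Assoc.*, vol. 58, no. 301, pp. 13–30, 1963.

[10] K. Azuma, "Weighted sums of certain dependent random variables," *Tôhoku Math. J.*, vol. 19, no. 3, pp. 357–367, 1967.

[11] S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon, "Time-uniform Chernoff bounds via nonnegative supermartingales," *Probab. Surveys*, vol. 17, pp. 257–317, 2020.

[12] C. Derman, *Finite State Markovian Decision Processes*. New York, NY, USA: Academic, 1970.

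[13] H. Chernoff, "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations," *Ann. Math. Stat.*, vol. 23, no. 4, pp. 493–507, 1952.

[14] C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels. I," *Inf. Control*, vol. 10, no. 1, pp. 65–103, 1967.

[15] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge, U.K.: Cambridge Univ. Press, 2011.
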